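# An exact mapping from ReLU networks to spiking networks with Θ(d) spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact mapping of Stanojevic et al. turns a ReLU network into a spiking neural network (SNN) that spends one spike on every active ReLU. Its spike count therefore grows with width and depth. Here we ask how many spikes are needed if only the function of the network has to be preserved. The answer is set by the input dimension $d$. Every ReLU network on $[0,1]^d$, whatever its width, depth and number of outputs, maps exactly to an SNN that fires at most $5d+3$ hidden spikes on every input. Some networks with one hidden layer require $2d$. Equivalently, every continuous piecewise linear map has a ReLU representation in which only $O(d)$ units are ever active together, and this order is optimal. The construction uses skip connections and a very large number of silent neurons, and we prove that neither can be avoided in general.

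## 1 Introduction

Spikes are a major part of the energy cost of an SNN. Stanojevic et al. [1] showed that time-to-first-spike coding reproduces a deep ReLU network exactly with one integrate-and-fire neuron per ReLU, and that neurons representing inactive ReLUs may stay silent. They measured between 0.38 and 0.54 spikes per neuron. Training with a sparsity penalty later brought this below 0.3 [2]. That changes the function, and the count remains a fraction of the network size.

The mapping of [1] ties spikes to active units, but a function has many ReLU representations. How few spikes can an exact mapping fire, if it may choose the representation and add neurons that are usually silent?

Singh, Fono and Kutyniok [3] suggested the minimal number of spikes as a complexity measure and left its analysis to future work. The closest theory concerns Boolean inputs. Uchizawa, Douglas and Maass [4] defined the energy of a threshold circuit through its number of active gates, and reduced it by letting early gates inhibit later ones. Trade-offs with size and depth are known, also for discretized ReLU circuits [5]. On the Boolean cube, one active unit suffices for every function if size is unrestricted [5, 6]. For real inputs, work on exact representation bounds the total number of units [7, 8], which must grow with the complexity of the function. Minimal-width theorems [9] bound the units in each layer, but not their sum over layers.

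The Boolean solution is a lookup table, and it fails on a continuous domain because a ReLU cannot be switched off abruptly. Neighbouring entries of the table must overlap, and arbitrarily many linear pieces can meet at one point. Finite element hat functions do not solve this directly. Only $d+1$ hats are nonzero at any point, but the units that compute the other hats need not be silent.

In this paper we show that $\Theta(d)$ spikes are nevertheless necessary and sufficient. We know of no earlier exact representation on a continuous domain whose total activity is bounded independently of the function.

## 2 Results

We first state the main theorem and outline its proof. We then give a second mapping of explicit size and describe what a small spike count costs. Complete proofs are in Methods.

### 2.1 Main Theoretical Result

**Definition: Feedforward ReLU network.** *The network has input $x\in[0,1]^d$ and units*

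$$h_k=[a_k]_+,\qquad a_k=b_k+\sum_{i} w^{\rm in}_{ki}\,x_i+\sum_{j<k}w_{kj}\,h_j,\qquad k=1,\dots,M. \tag{1}$$

*Its output is an affine function of $(x,h)$. Unit $k$ is active if $h_k>0$. The network is layered if each layer, and the output, receives input only from the preceding layer.*

We convert (1) by the scheme of [1, 2] with identical weights and silent inactive neurons, allowing connections to skip layers. Input neuron $i$ fires at time $1-x_i$, in a window that ends at $T_0=1$. Hidden neuron $k$ may fire once in a window $[T_{k-1},T_k)$ whose length exceeds $\max_x h_k$. Its potential starts at zero, and its dynamics and threshold are

$$\frac{dV_k}{dt}=H(t-T_{k-1})+\sum_j w_{kj}\,H(t-t_j)\,H(T_j-t),\qquad \vartheta_k=T_k-T_{k-1}-b_k. \tag{2}$$

Here $H$ is the Heaviside function. The sum runs over the input neurons and earlier hidden neurons that have fired, with spike times $t_j$ and window ends $T_j$. The output is read from non-spiking integrators.

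By induction on $k$, inside the window we have $V_k-\vartheta_k=t-T_k+a_k$. Neuron $k$ therefore fires exactly when $a_k>0$, at time $T_k-h_k$. The same calculation turns any SNN (2) into a network (1), provided no neuron is above threshold when its window opens. We assume this throughout, as in [1]. Counting hidden spikes is thus the same as counting active units.

**Theorem: Spike cost of an exact mapping.** *Let $d\ge1$.*

*(a) Every continuous piecewise linear map $f:[0,1]^d\to\mathbb R^m$ is computed exactly by an SNN (2) that fires at most $5d+3$ hidden spikes on every input.*

*(b) There is a convex scalar function, computed by a ReLU network with one hidden layer, for which every exact SNN (2) fires at least $2d$ hidden spikes on some input.*

**Remarks.** (i) The bound does not depend on $m$ or on the number of linear pieces. (ii) It holds on the whole cube and uses no training data. (iii) For CIFAR10 it gives 15,363 spikes. The VGG16 network of [1] has, by our count, about $2.8\times10^5$ ReLUs and fires about $10^5$ spikes. This compares spike counts only, since our SNN would be far too large to build.

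Applying part (a) to the vector of all activations gives the following.

**Corollary: Readout of all layers.** *For every deep ReLU network, with or without convolutions, batch normalization and max pooling, there is an SNN with at most $5d+3$ hidden spikes per input from which all outputs and all hidden activations can be read exactly.*

### 2.2 Proof Sketch of Main Theoretical Result

We triangulate the cube so that $f$ is affine on each simplex. The network is then built in two phases.

**Phase 1: Localization.** Each face of the triangulation receives a module that works only in a thin tube around that face.

(i) *Norm units* measure the distance from the input to the face. The tubes containing a given input belong to a nested sequence of faces, and the activity of their norm units telescopes to $d+1$.

(ii) *Detectors* report the approximate direction from the face to the input. A module needs one active detector, plus one for each decision boundary that passes close to the input. We put the boundaries of all modules in general position together. At most $d$ of them are then close to any input, which gives $2d+1$ active detectors in total.

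(iii) *Gates* are sums of detectors. They silence the modules of larger faces outside their tubes and cost no further spikes.

**Phase 2: Conversion of values.** Using the gates, we write $(1,x)$ exactly as a linear combination of fixed vectors, each attached to a face of the simplex containing $x$. A linear readout of the coefficients gives $f(x)$. There are $d+1$ coordinates to transmit, and a coordinate costs an extra spike when it is handed from one face to another. We stagger the handovers so that at most $d$ occur together. This phase costs $2d+1$ spikes.

For the lower bound we zoom in repeatedly on corners of $f$. The first zoom isolates one active unit. Each later zoom isolates two and removes one dimension.

The use of general position and staggering to limit overlaps comes from dimension theory, as in Ostrand's form of Kolmogorov's superposition theorem [10]. The sequential inhibition among detectors follows [4].

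### 2.3 A mapping of explicit size

The proof of the theorem chooses constants by compactness and gives no bound on the number of neurons. A second construction does give one. It combines the slab method of Dobkin and Lipton [11] with the staircase triangulation of a prism [12].

**Proposition 1.** *Suppose $f$ is affine on every closed cell cut out of the cube by $q$ hyperplanes. Then $f$ is computed exactly with at most $d(d+3)/2$ hidden spikes per input and at most $d\,(q+2)^{2^d-1}$ hidden neurons.*

For fixed $d$ and fixed depth, this size is polynomial in the width of the original network. Together with part (b), the proposition shows that the optimal worst-case count is exactly 2 for $d=1$, and is 4 or 5 for $d=2$.

### 2.4 The price of few spikes

**Proposition 2.** *Consider a network (1) with $M$ units, scalar output $f$, and at most $s$ active units on every input.*

*(a) If $f$ is larger at some interior point than anywhere on the boundary of the cube, then $s\ge d$.*

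*(b) If the network is layered, then $f$ has at most $4^s$ linear pieces on any segment.*

*(c) In every case, $f$ has at most $(M+1)^s$ linear pieces on any segment.*

By (a), even a crude approximation of a bump needs $d$ spikes. For (b) and (c), consider the $L$-fold tent map, which has $2L$ ReLUs and $2^L$ pieces [13]. Every layered representation fires at least $L/2$ spikes on some input, however many neurons it has. With skip connections two spikes suffice, but a representation with $s$ spikes needs at least $2^{L/s}-1$ neurons.

## 3 Discussion

The number of spikes needed for an exact mapping is governed by the input dimension. Three points limit what follows from this.

(i) We count spikes and nothing else. The constructions have many windows, large fan-out and large inhibitory weights, so they do not by themselves save energy in hardware. What they show is that spike count, without a constraint on size or architecture, says little about the complexity of the function computed.

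(ii) The lower bounds apply to the SNNs (2), which are those equivalent to ReLU networks. They do not cover dedicated pooling neurons, overlapping windows, or synapses whose effect jumps when a spike appears. The upper bounds use none of these.

(iii) We have determined the order of the spike cost, but its leading constant is only known to lie between 2 and 5. We also do not know whether $O(d)$ spikes are compatible with size polynomial in $q$ for each fixed $d$. Proposition 1 achieves that size with $O(d^2)$ spikes.

## 4 Methods

### 4.1 Preprocessing

Put $n=d+1$ and $z=(1,x)\in Q=\{1\}\times[0,1]^d\subset\mathbb R^n$, so that biases become weights. A function on $Q$ is *available* if it is a linear combination of the coordinates of $z$ and the units built so far. The letters $c$ and $C$ denote positive constants independent of $z$.

Fix a triangulation of $Q$ on whose simplices $f$ is affine. We identify a simplex $\sigma$ with its vertex set, and include $\sigma=\emptyset$. Let $L_\sigma$ be its linear span, of dimension $|\sigma|$, and let $P_\sigma$ be the orthogonal projection onto $L_\sigma^\perp$. Write $z=\sum_v\beta_v(z)\,v$ in barycentric coordinates. The *carrier* of $z$ is the simplex $\{v:\beta_v(z)>0\}$. For $0<\eta\le1$ define

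$$\delta_\sigma=\sum_{v\notin\sigma}\beta_v,\qquad N_\sigma(\eta)=\Big\{z\in Q:\ \delta_\sigma(z)<\eta\min_{v\in\sigma}\beta_v(z)\Big\},\qquad N_\emptyset(\eta)=Q.$$

We call $N_\sigma(\eta)$ a *tube*, and use three elementary facts.

**(T1)** If $z\in N_\sigma(1)$, then $\sigma$ is a face of the carrier, and its vertices have the $|\sigma|$ strictly largest coordinates. Hence the simplices whose tubes contain $z$ form a chain. Every tube of $\sigma$ contains the relative interior of $\sigma$, and equals it if $|\sigma|=n$.

**(T2)** A piecewise linear function that vanishes on $\sigma$ is at most $C\delta_\sigma$ in absolute value. Indeed, it is Lipschitz and $\operatorname{dist}(z,\sigma)\le\delta_\sigma(z)\operatorname{diam}Q$. For $\sigma=\emptyset$ the claim is just boundedness. In particular, $\|P_\sigma z\|\le C\delta_\sigma(z)$.

**(T3)** On $N_\tau(1)$ we have $\|P_\tau z\|\ge c\,\delta_\tau(z)$. Where $\delta_\tau>0$ in this tube, the probability vector $u_\tau(z)=(\beta_v/\delta_\tau)_{v\notin\tau}$ is a uniformly continuous function of the direction of $P_\tau z$.

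To see (T3), regard $u_\tau(z)$ as a point $p$ of the link of $\tau$, so that $P_\tau z=\delta_\tau P_\tau p$. The link is compact and $P_\tau$ does not vanish on it. If $P_\tau p=\lambda P_\tau p'$ with $\lambda>0$, then $p$ and $\lambda p'$ become equal after adding suitable nonnegative combinations of the vertices of $\tau$. Uniqueness of barycentric coordinates gives $p=p'$. So the map from the link to directions is a homeomorphism onto its image.

**Lemma 1 (gating).** *Let $g_1,\dots,g_K$ be the units of a network on $Q$, let $G\ge0$ be available, and let $B>0$. We can add units $h_k$ such that $h_k\le[g_k-BG]_+$ everywhere and $h_k=g_k$ wherever $G=0$.*

*Proof.* Let $a_k$ be the activation variable of $g_k$. Suppose inductively that $|h_j-g_j|\le C_jG$ for $j<k$. Replacing each $g_j$ by $h_j$ changes $a_k$ by at most $AG$, where $A=\sum_j|w_{kj}|C_j$. Subtract a further $(A+B)G$. The resulting activation variable lies between $a_k-(2A+B)G$ and $a_k-BG$. Its rectification $h_k$ has the required properties, with $C_k=2A+B$. ∎

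In particular, gating never activates a unit that was inactive.

### 4.2 Construction of the modules

**Lemma 2.** *There is $\epsilon\in(0,1]$ with the following property. For every $\gamma>0$ there are bias-free networks $\mathcal M_\tau$, one for each $|\tau|<n$, with input $P_\tau z$ and with two kinds of units, norm units and detectors, such that:*

*(a) At most $n-|\tau|$ norm units of $\mathcal M_\tau$ are active. On $N_\sigma(\epsilon)$ with $\sigma\supsetneq\tau$, at most $|\sigma|-|\tau|$ are active.*

*(b) The detectors of $\mathcal M_\tau$ sum to at least $c\|P_\tau z\|$.*

*(c) If a detector of $\mathcal M_\tau$ is active at both $z,z'\in N_\tau(1)$, then $\|u_\tau(z)-u_\tau(z')\|_1\le\gamma$.*

*(d) At every $z$, the modules of a chain of $J$ simplices have at most $J+n-1$ active detectors in total.*

*Proof.* Write $y=P_\tau z$. There are finitely many modules, so constants can be chosen uniformly.

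(i) *Norm units.* Choose generic linear coordinates $y_1,\dots,y_{n-|\tau|}$ on $L_\tau^\perp$, so that for each $\sigma\supsetneq\tau$ the first $|\sigma|-|\tau|$ of them are coordinates on $P_\tau L_\sigma$. For $0<\kappa<1$ put $\rho_0=0$ and

$$\rho_k=\rho_{k-1}+[\kappa^ky_k-\rho_{k-1}]_++[-\kappa^ky_k-\rho_{k-1}]_+=\max\{\rho_{k-1},\,\kappa^k|y_k|\}.$$

The last $\rho_k$ is a norm $\rho(y)$. At most one unit of each pair is active.

Let $j=|\sigma|-|\tau|$ and $k>j$. On $P_\tau L_\sigma$ we have $|y_k|\le C\max_{i\le j}|y_i|$, and hence $\kappa^k|y_k|\le C\kappa\rho_j$. Fix $\kappa$ so small that $C\kappa<1$. The pairs beyond the $j$-th are then silent on a conical neighbourhood of $P_\tau L_\sigma$.

For $z\in N_\sigma(\epsilon)$, the vector $y$ lies within $C\delta_\sigma\le C\epsilon\delta_\tau$ of this subspace. Its length is at least $c\delta_\tau$, by the argument for (T3), since the carrier contains $\tau$. A small $\epsilon$ therefore gives (a).

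(ii) *Detectors.* Fix $R_0,R$ with $R_0\rho\le\|y\|\le R\rho$. For $\theta>0$ put $r_i=R(1+\theta)^{-i}$, $i=1,\dots,I$, with $I$ so large that $(1+\theta)r_I<R_0$. For each round $i$ choose a finite set $E_i$ in the open unit ball of $L_\tau^\perp$ such that

$$\max_{e\in E_i}\langle e,y\rangle>\frac{\|y\|}{1+\theta}\qquad\text{for all }y\ne0 .$$

This condition survives small perturbations of the vectors. List the functions $\langle e,y\rangle-r_i\rho(y)$, $e\in E_i$, in order of increasing $i$, and call them $\ell_1,\ell_2,\dots$. For $\Lambda\ge1$ define the detectors

$$g_k=\Big[\ell_k-\Lambda^k\sum_{j<k}g_j\Big]_+ .$$

If $y\neq0$, some $\ell_k$ of the last round is positive. The first positive $\ell_k$ gives an active detector. Homogeneity and compactness now give (b).

If $g_k>0$ and $j<k$, then

$$\ell_j\le g_j+\Lambda^j\sum_{i<j}g_i\le\Lambda^j\sum_{i<k}g_i<\Lambda^{j-k}\ell_k\le \frac{R\rho}{\Lambda}. \tag{3}$$

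Take $\Lambda\ge R/(\theta r_I)$, and suppose that the detector of $e\in E_i$ is active. If $i>1$, applying (3) to round $i-1$ gives $\|y\|\le(1+\theta)^3r_i\rho$. The same holds for $i=1$ by the definition of $r_1$. Since $\langle e,y\rangle>r_i\rho$, the angle between $e$ and $y$ has cosine at least $(1+\theta)^{-3}$. By (T3), a small $\theta$ gives (c).

(iii) *General position.* At each point, $\ell_k$ agrees with one of the finitely many linear forms $\langle e,y\rangle\pm r_i\kappa^jy_j$. We regard these as forms on $\mathbb R^n$ that vanish on $L_\tau$. Perturb the vectors $e$ of all detectors of all modules independently, so that the following holds:

> Whenever distinct detectors belong to modules $\tau_1\supseteq\dots\supseteq\tau_i$ with $n-|\tau_j|\ge j$ for every $j$, any choice of one form from each detector is linearly independent.

There are finitely many such requirements. Each can be met by choosing the forms in order, since the $j$-th ranges over a space of dimension at least $j$. Each is therefore the complement of a proper algebraic set, and all hold for a generic perturbation. This choice does not involve $\Lambda$.

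Call an active detector *marginal* if it is not the last active detector of its module. By (3), it satisfies $0<\ell_k\le R\rho/\Lambda$. Suppose the modules of a chain contain $n$ marginal detectors at $z$. Order them so that $\tau_1\supseteq\dots\supseteq\tau_n$. The numbers $p_j=n-|\tau_j|$ are nondecreasing and lie in $[1,n]$.

Let $i$ be the first index with $p_i\le i$. Then $p_i=i$, and $p_j>j$ for $j<i$. The forms that represent the first $i$ detectors at $z$ are thus a basis of the forms vanishing on $L_{\tau_i}$. Consequently,

$$\|P_{\tau_i}z\|\le\frac{C}{\Lambda}\max_{j\le i}\|P_{\tau_j}z\|=\frac C\Lambda\|P_{\tau_i}z\|,$$

with $C$ independent of $\Lambda$. For $\Lambda>C$ this forces $P_{\tau_i}z=0$, which is impossible because $\mathcal M_{\tau_i}$ has an active detector. So at most $n-1$ detectors are marginal, and (d) follows. ∎

From now on we fix $\gamma$ with

$$6\gamma<\min\{\epsilon/2,\ 1/(n+1)\}\,(\epsilon/3)^n. \tag{4}$$

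### 4.3 Construction of the gates

We say that $\mathcal M_\tau$ is *installed* if the network contains a gated copy of it that is unchanged on $N_\tau(\epsilon/2)$ and silent outside $N_\tau(\epsilon)$. The module $\mathcal M_\emptyset$ is installed without gating.

**Lemma 3.** *Let $\sigma\ne\emptyset$, and suppose that the modules of all its proper faces are installed. Let $0<\eta<\eta'\le1$ with $\eta'-\eta\ge\min\{\epsilon/2,1/(n+1)\}$. Then there is an available $G\ge0$ with $G=0$ on $N_\sigma(\eta)$ and $G\ge c\,\delta_\sigma$ outside $N_\sigma(\eta')$.*

*Proof.* Let $G$ be the sum of those installed detectors of proper faces of $\sigma$ that vanish throughout $N_\sigma(\eta)$.

Take $z\notin N_\sigma(\eta')$ with $\delta_\sigma(z)>0$. Let $\tau$ be the largest proper face of $\sigma$ with $z\in N_\tau(\epsilon/2)$. It exists because $\emptyset$ qualifies. We claim that every detector of $\tau$ that is active at $z$ occurs in $G$. Lemma 2(b) and (T3) then give $G(z)\ge c\,\delta_\tau(z)\ge c\,\delta_\sigma(z)$.

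Suppose instead that one such detector is also active at some $z'\in N_\sigma(\eta)$. Then $z'\in N_\tau(\epsilon)$. Write $u=u_\tau(z)$ and

$$D=\sum_{v\notin\sigma}u_v,\qquad \mu=\min_{v\in\sigma\setminus\tau}u_v ,$$

and define $D',\mu'$ from $z'$ in the same way. By (T1), the smallest coordinate of $z$ on $\sigma$ occurs in $\sigma\setminus\tau$, so $D\ge\eta'\mu$. Also $D'<\eta\mu'$. By Lemma 2(c), both $|D-D'|$ and $|\mu-\mu'|$ are at most $\gamma$. Hence $\eta'\mu\le D<\eta\mu+2\gamma$, and (4) gives

$$D+\mu<\frac{6\gamma}{\eta'-\eta}<(\epsilon/3)^n. \tag{5}$$

Now order $\sigma\setminus\tau$ as $v_1,\dots,v_l$ by decreasing $u_v$, and put $D_j=1-u_{v_1}-\dots-u_{v_j}$. For $1\le j<l$, maximality of $\tau$ shows that $z$ is outside the $\epsilon/2$-tube of $\tau\cup\{v_1,\dots,v_j\}$. This means $D_j\ge(\epsilon/2)u_{v_j}$, and so $D_{j-1}\le(3/\epsilon)D_j$. Since $D_0=1$, we obtain $D+\mu=D_{l-1}\ge(\epsilon/3)^n$. This contradicts (5). ∎

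We install the modules in order of increasing $|\tau|$. For $\tau\neq\emptyset$, take the gate of Lemma 3 with $(\eta,\eta')=(\epsilon/2,\epsilon)$. All units of $\mathcal M_\tau$ are at most $C\delta_\tau$ by (T2). Lemma 1 with a large $B$ therefore silences them outside $N_\tau(\epsilon)$.

At any $z$, the simplices with $|\tau|<n$ and $z\in N_\tau(\epsilon)$ form a chain $\emptyset=\tau_0\subsetneq\dots\subsetneq\tau_{J-1}$, with $J\le n$. Only their modules can be active. By Lemma 2(a), the number of active norm units is at most

$$\sum_{j<J-1}\big(|\tau_{j+1}|-|\tau_j|\big)+n-|\tau_{J-1}|=n .$$

By Lemma 2(d), at most $2n-1$ detectors are active. **Phase 1 costs at most $3n-1$ spikes.**

### 4.4 Conversion of values

Put $\eta_i=i/(n+1)$.

**Lemma 4.** *Let $1\le i\le n$, and let $\phi$ be an available function that vanishes on all simplices with fewer than $i$ vertices. By adding one pair of units for each $\sigma$ with $|\sigma|\ge i$, we can write $\phi=\sum_\sigma\lambda_\sigma$, where $\lambda_\sigma$ is the difference of the pair. Moreover:*

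*(a) At most one unit of the pair is active, and only on $N_\sigma(\eta_{i+1})$.*

*(b) At each $z$, at most one pair is active among those with $z\in N_\sigma(\eta_i)$.*

*Proof.* Let $G_\sigma$ be the gate of Lemma 3 for $(\eta_i,\eta_{i+1})$. Start from $\phi_i=\phi$. For $j=i,\dots,n$ and $|\sigma|=j$ set

$$\lambda_\sigma=[\phi_j-B_jG_\sigma]_+-[-\phi_j-B_jG_\sigma]_+,\qquad \phi_{j+1}=\phi_j-\sum_{|\sigma|=j}\lambda_\sigma .$$

Assume inductively that $\phi_j$ vanishes on all simplices with $j-1$ vertices. If $z\notin N_\sigma(\eta_{i+1})$, some $v\in\sigma$ has $\beta_v\le\delta_\sigma/\eta_{i+1}$. By (T2),

$$|\phi_j(z)|\le C\delta_{\sigma\setminus\{v\}}=C(\delta_\sigma+\beta_v)\le C'\delta_\sigma .$$

A large $B_j$ therefore gives (a).

On $N_\sigma(\eta_i)$ we have $\lambda_\sigma=\phi_j$. Tubes of different simplices of the same size are disjoint, so $\phi_{j+1}=0$ there. By continuity $\phi_{j+1}$ vanishes on $\sigma$, which continues the induction and ends with $\phi_{n+1}=0$ on $Q$. Once $\phi_{j+1}(z)=0$, all later pairs are silent at $z$. This proves (b). ∎

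*Proof of part (a) of the Theorem.* Choose generic linear coordinates $\xi_1,\dots,\xi_n$ on $\mathbb R^n$, so that $\xi_1,\dots,\xi_{|\sigma|}$ are coordinates on each $L_\sigma$. For $i\le|\sigma|$ choose $p_{\sigma,i}\in L_\sigma$ with $\xi_i(p_{\sigma,i})=1$ and $\xi_j(p_{\sigma,i})=0$ for $j<i$.

Starting from $z^{(0)}=z$, we construct available vectors $z^{(i)}$ that lie in the span of the carrier of $z$ and are annihilated by $\xi_1,\dots,\xi_i$. Given $z^{(i-1)}$, these two properties imply that it vanishes whenever the carrier has fewer than $i$ vertices. Lemma 4 therefore applies to $\phi=\xi_i(z^{(i-1)})$ and yields functions $\lambda_{\sigma,i}$. Put

$$z^{(i)}=z^{(i-1)}-\sum_{|\sigma|\ge i}\lambda_{\sigma,i}\,p_{\sigma,i}.$$

By (T1), only faces of the carrier contribute, so both properties hold for $z^{(i)}$. Finally $z^{(n)}=0$.

Let $F_\sigma$ be the linear map on $L_\sigma$ that agrees with $f$ on $\sigma$. The map of the carrier restricts to $F_\sigma$ on each of its faces. Applying it to $z=\sum\lambda_{\sigma,i}\,p_{\sigma,i}$ gives

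$$f(x)=\sum_{i,\sigma}\lambda_{\sigma,i}(z)\,F_\sigma(p_{\sigma,i}),$$

which is a linear readout with fixed weights.

It remains to count. By Lemma 4(b), at most $n$ active pairs $(\sigma,i)$ have $z\in N_\sigma(\eta_i)$. Every other active pair has $z$ in the shell $N_\sigma(\eta_{i+1})\setminus N_\sigma(\eta_i)$. For a fixed size $|\sigma|$ these shells are pairwise disjoint, over all $\sigma$ and $i$. For $|\sigma|=n$ they are empty. They therefore contribute at most $n-1$ active pairs.

Phase 2 costs at most $2n-1$ spikes, and the total is $5n-2=5d+3$. ∎

### 4.5 Lower bound

We use the following *localization*. Let $v$ be an interior input of a network computing $F$. For a direction $u$ and small $t>0$, we have $h_k(v+tu)=h_k(v)+t\,\dot h_k(u)$. Here $\dot h_k$ equals $\dot a_k$, $[\dot a_k]_+$ or $0$, according to whether $a_k(v)$ is positive, zero or negative.

Units of the first kind are linear and can be absorbed into the weights. Units of the second kind form a bias-free network that computes the directional derivative $F'(v;u)$. If $j$ of them are active at $u$, and $j_0$ units were active at $v$, then the original network has $j+j_0$ active units at $v+tu$.

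**Lemma 5.** *Let $F:\mathbb R^p\to\mathbb R$ be a linear function plus a finite sum $\sum_\omega c_\omega|\langle\omega,y\rangle|$ with $c_\omega\ge0$. Suppose $c_\omega>0$ for every nonzero integer vector with $\|\omega\|_\infty\le2^{p-1}$. Then every bias-free network computing $F$ has at least $2p-1$ active units at some input.*

*Proof.* Delete all units that vanish identically. Since $F$ is not linear, some unit remains, and the first is $[\ell]_+$ for a linear form $\ell\neq0$. This settles $p=1$.

Let $p\ge2$. The hypothesis is invariant under signed permutations of the coordinates, so assume $\ell(e_1)>0$ and $\ell(e_2)\ge0$. The first unit is then active at $v_t=e_1+te_2$ for $t=0,1,2$. If it were the only active unit at all three points, $F(v_t)$ would be affine in $t$. But $F$ is the sum of a convex function and a positive multiple of $|y_2-y_1|$, so $F(v_0)+F(v_2)>2F(v_1)$. Hence two units are active at some $v_t$.

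Localize there and restrict to directions with $u_1=0$. The resulting network computes a linear function plus

$$\sum_{\omega\perp v_t}c_\omega|\langle\omega,u\rangle| .$$

Every nonzero integer vector $(\omega_2,\dots,\omega_p)$ with entries of size at most $2^{p-2}$ occurs with a positive coefficient, by taking $\omega_1=-t\omega_2$. Induction gives $2p-3$ further active units. ∎

*Proof of part (b) of the Theorem.* After an affine change of variables, work on $[-3,3]^d$. Let

$$f(x)=\sum|\omega_0+\langle\omega,x\rangle| ,$$

summed over all integer vectors $(\omega_0,\omega)$ with entries of size at most $2^d$. This function is convex and is computed with one hidden layer.

It is not affine on the three points $te_1$, $t=0,1,2$. So in any network computing $f$, some unit is active at one of them. Taking $\omega_0=-t\omega_1$ shows that the derivative at that point satisfies Lemma 5 with $p=d$. Localization gives $1+(2d-1)=2d$ active units. ∎

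### 4.6 Proof of Proposition 1

We make available weights $\lambda_p(x)\ge0$, indexed by at most $(q+2)^{2^d-1}$ points $p$ of the cube, with the following properties:

- $\sum_p\lambda_p=1$ and $\sum_p\lambda_p\,p=x$.
- At most $d+1$ weights are positive.
- No hyperplane has two points of positive weight strictly on opposite sides.

The points of positive weight then lie in one closed cell, so $f(x)=\sum_p\lambda_pf(p)$.

We use induction on $d$, the case $d=0$ being trivial. Write $x=(x',y)$. Express the non-vertical hyperplanes, together with $y=0$ and $y=1$, as graphs $y=\psi_j(x')$. The vertical hyperplanes and the equations $\psi_j=\psi_k$ define $q'\le\binom{q+2}{2}$ hyperplanes in $\mathbb R^{d-1}$. Let $\mu_v(x')$ be the weights for this arrangement.

Above each base point $v$, clip the values $\psi_j(v)$ to $[0,1]$ and sort them as $0=Y_0(v)\le Y_1(v)\le\dots$, ending at 1. Place a marker at height 0 above each $v$. In round $i$, raise the markers one at a time from $Y_{i-1}(v)$ to $Y_i(v)$, omitting moves of length zero.

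Suppose that move $t$ raises the marker of $v_t$ by $\Delta_t>0$. Let $S_t(x')$ be the $\mu$-weighted mean height after that move. The available functions $S_t$ increase from 0 to 1, with $S_t-S_{t-1}=\Delta_t\mu_{v_t}$. Put

$$A_t=\frac{[y-S_{t-1}]_+-[y-S_t]_+}{\Delta_t}.$$

Give the point reached by move $t$ the weight $\lambda_t=A_t-A_{t^+}$. Here $t^+$ is the next move of the same marker, and $A_{t^+}=0$ if there is none. Give $(v,0)$ the weight $\mu_v-A_t$, where $t$ is the first move of its marker.

For a given $x$, choose $t$ with $S_{t-1}\le y\le S_t$. Then $A_{t'}=\mu_{v_{t'}}$ for $t'<t$ and $A_{t'}=0$ for $t'>t$, while $0\le A_t\le\mu_{v_t}$. Each mass $\mu_v$ thus sits at the current position of its marker, except that $\mu_{v_t}$ is shared between the two ends of move $t$. The mean height is $S_{t-1}+\Delta_tA_t=y$. This proves the first two properties.

If move $t$ belongs to round $i$, all positive weights sit at heights $Y_{i-1}(v)$ or $Y_i(v)$. By induction, the $\psi_j$ have a common weak ordering over the base points of positive weight, and no vertical hyperplane separates those points. This proves the third property.

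Finally, we compute the weights in order of decreasing $t$, with one unit each:

$$\lambda_t=\Big[\frac{y-S_{t-1}-\sum_{t'>t}\Delta_{t'}A_{t'}}{\Delta_t}-A_{t^+}\Big]_+ .$$

Each $A_{t'}$ on the right is a sum of units already built, and $\sum_{t'>t}\Delta_{t'}A_{t'}=[y-S_t]_+$. If $y\ge S_{t-1}$, the argument equals $A_t-A_{t^+}\ge0$. Otherwise it is negative, and $\lambda_t=0$ as required.

This stage has at most $d+1$ active units, so the total is $\sum_{k=1}^d(k+1)=d(d+3)/2$. Since $q'+2\le(q+2)^2$, the number of points is at most

$$(q+2)(q'+2)^{2^{d-1}-1}\le(q+2)^{2^d-1}.$$

Each of the $d$ stages has at most this many units. ∎

### 4.7 Proof of Proposition 2

(a) Consider a bias-free network and a subspace $W$ of its input space. We claim that there is a subspace $W'\subseteq W$ on which all units vanish, and a point of $W$ with at least $\dim W-\dim W'$ active units. If all units vanish on $W$, take $W'=W$. Otherwise, the first unit that does not vanish equals $[\ell]_+$ on $W$, with $\ell$ linear. Apply induction to $W\cap\ker\ell$, and move the resulting point slightly into $\ell>0$. This activates one more unit and proves the claim.

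Now let $v$ be an extreme point of the convex hull of the maximizers of $f$. It is an interior maximizer. Localize at $v$ and take $W=\mathbb R^d$. On $W'$ the derivative $f'(v;\cdot)$ is linear and nonpositive, hence zero. So $f$ is constant near $v$ along $W'$, and extremality gives $W'=0$. Thus $s\ge d$.

(b) We use induction on the number of layers. The claim is clear if there are none, or if $s=0$. Otherwise, cut the segment wherever a first-layer unit switches on or off. On an interval with $j$ active first-layer units, the remaining layers have affine input and give at most $4^{s-j}$ pieces. If $j=0$, they give one piece.

Each first-layer unit switches at most once. Two intervals that each have at most $j$ active units are therefore separated by at most $2j$ cuts. Hence at most $2j+1$ intervals have at most $j$ active units. Listing the intervals by increasing activity bounds the number of pieces by

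$$4^{s-1}+2\sum_{j\ge1}4^{s-j}<4^s .$$

(c) The inputs with a given set of active units form a convex set, on which $f$ is affine. There are at most $(M+1)^s$ possible active sets. This is the counting argument used for threshold circuits in [5]. ∎
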